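# Solvability of Generalized Linear Projection Equations with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized linear projection equation $Ax+BP_K(x)=b$ can be solved through a linearly constrained minimax problem, provided that it has a solution. This paper determines how often it has one when $A$ and $B$ are Gaussian and $K$ is an arbitrary closed convex cone. The answer is governed by one number, the variance $\sigma^2$ of the conic intrinsic volumes of $K$. First, we show that $\sigma^2$ measures how far $P_K$ is from a linear projection. Second, we prove that a square equation is solvable with probability $e^{-\Theta(\sigma^2)}$ for large $\sigma$, with constants independent of the cone and the dimension. Third, we prove that $O(\sigma^2+1)$ extra unknowns restore solvability, and that this number is optimal up to a logarithm. As an application, the square absolute value equation $Ax+\epsilon B|x|=b$ loses solvability at $\epsilon\asymp n^{-1/2}$, whereas the classical singular value condition stops at $\epsilon\asymp n^{-1}$.

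**Key words**: generalized linear projection equations, generalized absolute value equations, conic intrinsic volumes, topological degree, Kac–Rice formula, minimax optimization.

**AMS subject classification**: 90C33, 60D05, 52A22

## 1 Problem setting

Let $K\subset\mathbb R^n$, $n\ge2$, be a closed convex cone, and let $P_K$ be the projection onto it. We study the generalized linear projection equation (GLPE)
$$Ax+\epsilon BP_K(x)=b,\tag{1.1}$$
where $A,B\in\mathbb R^{m\times n}$ are independent standard Gaussian matrices, $1\le m\le n$, $0<\epsilon\le1$ and $b\ne0$. Let $p$ be the probability that (1.1) has a solution. By rotation invariance and homogeneity, $p$ does not depend on $b$. Let $p_{\rm all}\le p$ be the probability that (1.1) has a solution for every $b$. We ask which property of $K$ governs these probabilities.

For a standard Gaussian vector $g$, the variable $\|P_K(g)\|^2$ is chi-square with a random number $V_K$ of degrees of freedom [11]. The probabilities $\mathbb P(V_K=i)$ are the conic intrinsic volumes of $K$. The relevant quantity turns out to be
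$$\sigma^2={\rm Var}\,V_K={\rm Var}\,\|P_K(g)\|^2-2\,\mathbb E\|P_K(g)\|^2.\tag{1.2}$$

### 1.1 Applications

**Minimax reformulations.** Dai, Wang and Zhang [6] convert GLPE into a minimax problem with joint linear constraints. They test this approach on the nonnegative orthant, the second-order cone and the 1-norm cone. The approach presupposes a solution. We shall see that solutions are exponentially rare for the first two cones, and only polynomially rare for the third.

**Generalized absolute value equations (GAVE).** The same paper treats square and rectangular equations of the form
$$Ax+\epsilon B|x|=b.\tag{1.3}$$
For square Gaussian data, each of the $2^n$ orthants contains a solution with probability $2^{-n}$. The expected number of solutions is therefore exactly one for all $n$ and $\epsilon$, and it does not reveal whether a solution is likely to exist.

### 1.2 Related works

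The standard solvability conditions for GAVE are deterministic; see Mangasarian and Meyer [10], Wu and Li [18] and, for rectangular systems, Xie, Qi and Han [19]. The best known is $\sigma_{\min}(A)>\epsilon\|B\|$. For Gaussian data it requires $\epsilon=O(1/n)$ if $m=n$, and $n-m$ of order at least $\epsilon n$ if $m<n$.

For random complementarity problems, Megiddo [12] counted the complementary cones met by a random ray, and Clenet *et al.* [5] studied random perturbations of the identity matrix. Montanari and Subag [13] studied smooth isotropic Gaussian systems on the sphere. These models do not include (1.1).

For convex problems, Amelunxen *et al.* [1] showed that the phase transition is located at $\mathbb EV_K$, and Goldstein *et al.* [8] proved a central limit theorem at the scale $\sigma$. Applied to the two convex pieces $x\in K$ and $x\in K^\circ$, this theory solves (1.1) up to about $\max\{\mathbb EV_K,\,n-\mathbb EV_K\}$ equations. For the orthant this is $n/2$, however small $\epsilon$ is. We know of no earlier estimate of $p$ for general cones.

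Our proofs borrow Spingarn's partial inverse [14], the Kac–Rice method [2] and Szarek's singular value estimate [16]. We use Gordon's inequality [9] in the large deviation regime, as Stojnic [15] does. The double integral for the mean square degree in Section 4 is in the spirit of Banchoff and Pohl [3].

### 1.3 Contribution

Put $l=n-m+1$. The following results hold for every closed convex cone, with absolute constants $c,C>0$.

- For $m=n$, we prove that
$$e^{-C(\epsilon\sigma+\epsilon^2\sigma^2)}\le p_{\rm all}\le p\le Ce^{-c\epsilon^2\sigma^2}.$$
- For $m<n$, we prove that
$$1-e^{C\epsilon^2\sigma^2-l/10}\le p_{\rm all}\le p\le(2n/l)^{Cl}e^{-c\epsilon^2\sigma^2}.$$
- We prove that $\frac43\|\mathbb EP_K(g)\|^2\le\sigma^2\le2\|\mathbb EP_K(g)\|^2$, which makes $\sigma$ easy to estimate. The upper bound is from [8], where the lower bound depends on the dimension.

### 1.4 Organization

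Section 2 collects the tools. Section 3 relates $\sigma$ to the nonlinearity of $P_K$ and puts (1.1) in a normal form. Section 4 proves the lower bounds. Section 5 proves the upper bounds and states the main theorem. Section 6 treats GAVE, the three cones of [6] and the minimax reformulation. The last section lists what remains open.

### 1.5 Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $H^+$ for the pseudo-inverse of $H$. The derivative of a Lipschitz map $F$, which exists almost everywhere, is $F'$. The unit sphere of $\mathbb R^n$ is $\mathbb S^{n-1}$. The vector $g\in\mathbb R^n$ is standard Gaussian with density $\phi$, $g_0$ is an independent standard normal variable, and $\chi_k$ is an independent chi variable with $k$ degrees of freedom. We put $u=P_K$ and $v=P_{K^\circ}$, where $K^\circ$ is the polar cone. Thus $u(x)+v(x)=x$ and $u(x)\perp v(x)$.

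## 2 Preliminary

We use without comment the standard concentration bounds for $\chi_k$, for the norm of a Gaussian matrix, and for Lipschitz functions on the sphere. The four parts of the next lemma come from [4], [16], [9] and [7], respectively.

**Lemma 2.1.**

(a) *If $\varphi$ is 1-Lipschitz and $0\le t<1/2$, then $\mathbb Ee^{t\varphi(g)^2}\le\exp\big(\frac t{1-2t}\mathbb E\varphi(g)^2\big)$.*

(b) *For $1\le i\le n/2$, the $i$-th smallest singular value of an $n\times n$ standard Gaussian matrix exceeds $Ci/\sqrt n$ with probability at most $Ce^{-ci^2}$.*

(c) *Let $X_{x,y}$ and $Y_{x,y}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EX_{x,y}X_{x',y'}\ge\mathbb EY_{x,y}Y_{x',y'}$, with equality when $x=x'$. Then, for all $t$,*
$$\mathbb P\big(\min_x\max_yX_{x,y}<t\big)\le\mathbb P\big(\min_x\max_yY_{x,y}<t\big).$$

(d) *Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz and positively homogeneous, with no zero on $\mathbb S^{n-1}$. Its Brouwer degree equals $\int\phi(F)\det F'\,dx$ and is invariant under homotopies of such maps. If the degree is nonzero, then $F$ is onto.*

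Since $P_K$ is not smooth, we need the Kac–Rice formula for Lipschitz maps.

**Lemma 2.2.** *Let $\Omega$ be a $d$-dimensional Riemannian manifold, and let $w:\Omega\to\mathbb R^N\setminus\{0\}$ and $k:\Omega\to\mathbb R^d$ be locally Lipschitz. Put $F=Gw+k$, where $G$ is a $d\times N$ standard Gaussian matrix, and let $\varrho_z$ be the density of $F(z)$. Then, for every Borel function $h\ge0$,*
$$\mathbb E\sum_{F(z)=0}h(z,G)=\int_\Omega\varrho_z(0)\,\mathbb E\big[h(z,G)\,|\det F'(z)|\ \big|\ F(z)=0\big]\,dz.\tag{2.1}$$
*If $\|w\|\equiv1$, $k\equiv0$ and $h\equiv1$, then the integrand equals*
$$2\det(w'^Tw')^{1/2}/|\mathbb S^d|.\tag{2.2}$$

**Proof.** After a countable partition of $\Omega$, we may assume that $\langle a,w\rangle\ne0$ for a fixed unit vector $a$. Write $G=G_0+\zeta a^T$, where $\zeta=Ga$ is independent of $G_0$. Then $F(z)=0$ means
$$\zeta=\Psi(z):=-\frac{G_0w(z)+k(z)}{\langle a,w(z)\rangle},$$
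and in that case $F'=-\langle a,w\rangle\Psi'$. Apply the area formula to $\Psi$ for fixed $G_0$, and then integrate over $G_0$. This gives (2.1).

If $\|w\|\equiv1$, then $Gw'$ is independent of $Gw$. So the integrand is $\det(w'^Tw')^{1/2}$ times a constant depending only on $d$. The identity map of $\mathbb S^d$ gives exactly two zeros, which determines the constant. $\Box$

## 3 Properties of the projection mapping

**Definition 3.1.** A positively homogeneous map $\psi:\mathbb R^n\to\mathbb R^n$ is *admissible* if, for all $x$ and $y$,
$$\|\psi(x)-\psi(y)\|^2\le\langle\psi(x)-\psi(y),x-y\rangle\quad\text{and}\quad\langle\psi(x),x-\psi(x)\rangle=0.\tag{3.1}$$

An admissible map is 1-Lipschitz, and $\psi'^T\psi'\preceq\frac12(\psi'+\psi'^T)$.

Put $s=\mathbb Eu(g)$ and $M=\mathbb Eu'(g)$. Since $u=\nabla\frac12\|u\|^2$, the matrices $u'$ and $M$ are symmetric, with eigenvalues in $[0,1]$. Let $L$ be the span of the eigenvectors of $M$ with eigenvalues above $1/2$. Following [14], define
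$$\psi=P_Lv+P_{L^\perp}u=(P_{L^\perp}-P_L)(P_K-P_L),\qquad\nu=\mathbb E\|\psi(g)\|^2.\tag{3.2}$$
Thus $\nu$ is the mean square distance between $P_K$ and the linear projection $P_L$.

**Proposition 3.1.** *The map $\psi$ is admissible, $\|\mathbb E\psi(g)\|=\|s\|$, and*
$$\tfrac43\|s\|^2\le\sigma^2\le2\|s\|^2,\qquad\|s\|^2\le\nu\le\min\{4\|s\|^2,\ n/2\}.$$

**Proof.** Let $u=\sum_{i\ge0}u_i$ be the Hermite expansion of $u$, and put $a_i=\mathbb E\|u_i(g)\|^2$. Then $a_0=\|s\|^2$ and $a_1={\rm tr}M^2$. Gaussian integration by parts gives
$$\sum_ia_i=\mathbb E\langle u(g),g\rangle={\rm tr}M,\qquad\sum_iia_i=\mathbb E\,{\rm tr}\,u'(g)^2\le{\rm tr}M.$$
Hence
$$\sum_{i\ge2}(i-1)a_i\le a_0.\tag{3.3}$$
The component of degree $i+1$ of $\|u\|^2$ has gradient $2u_i$, so its variance is $4a_i/(i+1)$. By (1.2),
$$\sigma^2=2a_0-2\sum_{i\ge2}\frac{i-1}{i+1}\,a_i.$$
With (3.3), this proves the bounds on $\sigma^2$.

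We have $x-\psi=P_Lu+P_{L^\perp}v$. For increments between any two points, it follows that
$$\langle\Delta\psi,\Delta x-\Delta\psi\rangle=\langle\Delta u,\Delta v\rangle\ge0,$$
with equality if one point is $0$. This is (3.1). Next, (3.2) gives $\|\mathbb E\psi(g)\|=\|s\|$, so $\nu\ge\|s\|^2$. If $\mu_i$ are the eigenvalues of $M$, then
$$\nu=\mathbb E\langle\psi(g),g\rangle={\rm tr}\big(P_L(I-M)+P_{L^\perp}M\big)=\sum_i\min\{\mu_i,1-\mu_i\}.$$
This is at most $n/2$. It is also at most $2\,{\rm tr}(M-M^2)=2(a_0+\sum_{i\ge2}a_i)\le4a_0$. $\Box$

To treat GLPE and GAVE together, consider
$$U_1u(x)+U_2v(x)=b,\tag{3.4}$$
where the pairs of corresponding entries of $U_1,U_2\in\mathbb R^{m\times n}$ are independent centered Gaussian pairs with unit variances and correlation $\cos\vartheta$, $0<\vartheta\le\pi/2$. The pairs $(u(x),v(x))$ are exactly the orthogonal pairs in $K\times K^\circ$, so their two components can be rescaled separately. The left side of (1.1) equals $(A+\epsilon B)u+Av$. Hence (1.1) is equivalent to (3.4) with $\vartheta=\arctan\epsilon\le\pi/4$.

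Until Theorem 5.1, $p$ and $p_{\rm all}$ refer to (3.4), and
$$\beta=\vartheta\sqrt\nu.$$

**Proposition 3.2.** *The left side of (3.4) equals $Gw_\vartheta(x)$, where $G=[G_1\ G_2]$ is an $m\times2n$ standard Gaussian matrix and*
$$w_t(x)=\big(x-\psi(x)+\psi(x)\cos t,\ \ \psi(x)\sin t\big).$$
*Each $w_t$ is 1-Lipschitz, $\|w_t(x)\|=\|x\|$, and $\|\partial_tw_t(x)\|=\|\psi(x)\|$.*

**Proof.** Put $G_1=U_1P_L+U_2P_{L^\perp}$ and $G_3=U_2P_L+U_1P_{L^\perp}$. The left side of (3.4) is $G_1(x-\psi)+G_3\psi$. In an orthonormal basis adapted to $L$ we have only exchanged columns, so $(G_1,G_3)$ has the law of $(U_1,U_2)$. Thus $G_3=G_1\cos\vartheta+G_2\sin\vartheta$, with $G_2$ standard Gaussian and independent of $G_1$. The remaining claims follow from (3.1) and
$$\|\Delta w_t\|^2=\|\Delta x\|^2-2(1-\cos t)\langle\Delta\psi,\Delta x-\Delta\psi\rangle.\qquad\Box$$

**Proposition 3.3.** *Let $\vartheta\le\pi/4$. The range of $w_\vartheta$ is the graph of a positively homogeneous 1-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$. With $J=\det(I+f'^Tf')^{1/2}$, one has*
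$$\mathbb E\|f(g)\|^2\le2\beta^2,\qquad\mathbb Ee^{\|f(g)\|^2/4}\le e^{\beta^2},\qquad\mathbb EJ(g)^4\le e^{C\beta^2}.\tag{3.5}$$

**Proof.** Let $\omega$ be any admissible map and let $a>0$. The map $x\mapsto y=x+(a-1)\omega(x)$ is Lipschitz and strongly monotone, hence a bi-Lipschitz bijection. Define $\omega_a(y)=a\omega(x)$. Since $y-\omega_a(y)=x-\omega(x)$, the map $\omega_a$ is admissible.

Inequality (3.1) for the points $x$ and $y$ reads $\langle\omega(x)-\omega(y),a\omega(x)-\omega(y)\rangle\le0$. By the Cauchy–Schwarz inequality,
$$\big(\|\omega(x)\|-\|\omega(y)\|\big)\big(a\|\omega(x)\|-\|\omega(y)\|\big)\le0.$$
Therefore
$$\|\omega_a(y)\|\le\max\{1,a\}\,\|\omega(y)\|.\tag{3.6}$$
Also $\|y\|^2-\|x\|^2=(1-a^{-2})\|\omega_a(y)\|^2$. For $a\ge1$, a change of variables, Lemma 2.1(a) and (3.6) give
$$\mathbb E\det\big(I+(a-1)\omega'(g)\big)=\mathbb Ee^{(1-a^{-2})\|\omega_a(g)\|^2/2}\le\exp\Big(\tfrac12a^2(a^2-1)\,\mathbb E\|\omega(g)\|^2\Big).\tag{3.7}$$

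Now take $\omega=\psi_{\cos\vartheta}$, so that $\mathbb E\|\omega(g)\|^2\le\nu$ by (3.6). The range of $w_\vartheta$ is the graph of $f=\omega\tan\vartheta$. Put $t=\tan^2\vartheta\le\min\{1,2\vartheta^2\}$. The first bound in (3.5) is immediate, and the second follows from Lemma 2.1(a). For the third,
$$J^4=\det(I+t\omega'^T\omega')^2\le\det(I+3t\omega'^T\omega')\le\det\big(I+\tfrac{3t}2(\omega'+\omega'^T)\big)\le\det(I+3t\omega').$$
The last step holds because adding a skew-symmetric matrix to a positive definite matrix cannot decrease the determinant. Apply (3.7) with $a=1+3t$. $\Box$

## 4 Lower bounds by topological degree

We begin with nearly linear equations.

**Proposition 4.1.** *If $m=n$, then $p_{\rm all}\ge1-\beta$.*

**Proof.** Suppose that $Gw_t(x)\ne0$ on $[0,\vartheta]\times\mathbb S^{n-1}$. Then $Gw_\vartheta$ has the degree $\pm1$ of $G_1$, so it is onto. By Proposition 3.2, the Jacobian of $(t,x)\mapsto w_t(x)$ is at most $\|\psi(x)\|$. By (2.2), the expected number of zeros is at most
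$$\frac{2|\mathbb S^{n-1}|}{|\mathbb S^n|}\,\vartheta\sqrt{\frac\nu n}=\sqrt{\frac2\pi}\,\frac{\mathbb E\chi_n}{\sqrt n}\,\beta\le\beta.\qquad\Box$$

For the rest of this section let $\vartheta\le\pi/4$. By Proposition 3.3, equation (3.4) is equivalent to
$$F(y):=G_1y+G_2f(y)=b.$$
If $m=n$, then almost surely $F$ has no zero on the sphere. This follows from Lemma 2.2 on $\mathbb S^{n-1}\times(0,1)$, where the Jacobian vanishes. Let $D$ be the degree of $F$. We estimate two moments of $D$.

**Lemma 4.1.** *Let $m=n$. For every positively homogeneous Lipschitz map $f$,*
$$\mathbb ED^2\le\mathbb E\Big(\int\phi(F)\,|\det F'|\,dy\Big)^2\le C\,\mathbb E\Big[J(g)^2\big(1+\|f(g)\|^2+\|f'(g)\|_F^2\big)\Big].$$

**Proof.** The first inequality follows from Lemma 2.1(d). Expand the square as an integral over $Y=[y_1\ y_2]\in\mathbb R^{n\times2}$. Put $W_i=(y_i,f(y_i))$, let $T_i$ be the derivative of $y\mapsto(y,f(y))$ at $y_i$, and set
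$$\Sigma=I+W_1W_1^T+W_2W_2^T.$$
The weight $\phi(GW_1)\phi(GW_2)$ turns the rows of $G$ into independent $N(0,\Sigma^{-1})$ vectors. Hence
$$\mathbb E\big[\phi(GW_1)\phi(GW_2)\det(GT_1)^2\big]=\frac{n!}{(2\pi)^n}\,\frac{\det(T_1^T\Sigma^{-1}T_1)}{(\det\Sigma)^{n/2}}=\frac{n!}{(2\pi)^n}\,\frac{J(y_1)^2(1+R_1^2)}{(\det\Sigma)^{n/2+1}},\tag{4.1}$$
where $R_1$ is the distance from $W_2$ to the range of $T_1$. The second equality is Jacobi's identity for complementary minors, together with Euler's relation $W_1=T_1y_1$. Define $R_2$ symmetrically.

Put
$$N=(I_2+Y^TY)^{-1},\qquad\Phi=[f(y_1)\ f(y_2)],\qquad q=\|\Phi N^{1/2}\|_F.$$
Then $\det\Sigma=\det(N^{-1}+\Phi^T\Phi)\ge(1+q^2)/\det N$. Formula (4.1) with $f=0$ shows that $n!(2\pi)^{-n}(\det N)^{n/2+1}$ is the density of $Y=G_1^{-1}[b_1\ b_2]$, where $b_1,b_2$ are independent standard Gaussian vectors. Write $\mathbb E_Y$ for the mean under this law. By the Cauchy–Schwarz inequality, the quantity to be bounded is at most
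$$\mathbb E_Y\big[(1+q^2)^{-n/2-1}J(y_1)J(y_2)(1+R_1)(1+R_2)\big].\tag{4.2}$$

The matrix $\Phi-f'(y_1)Y$ has first column zero, and its second column has norm at least $R_1$. Let $P_Y$ be the projection onto the span of $y_1$ and $y_2$, and put $r_i=\|f'(y_i)P_Y\|_F$. Multiply the matrix by $N^{1/2}$ and use $YNY^T\preceq P_Y$. This gives $R_1\sqrt{N_{22}}\le q+r_1$. With $\Delta_i=(nN_{ii})^{-1/2}$, we obtain
$$1+R_1\le(1+\Delta_2)(1+\sqrt n\,q)(1+\sqrt n\,r_1),$$
and likewise for $R_2$. Since $(1+\sqrt n\,q)^2\le4(1+q^2)^{n/2+1}$, the expression (4.2) is at most
$$4\,\mathbb E_Y\Big[(1+\Delta_1)(1+\Delta_2)\prod_{i=1}^2J(y_i)(1+\sqrt n\,r_i)\Big].$$

Condition on $Y^TY$, which fixes $\Delta_1$ and $\Delta_2$. Then $\theta=y_i/\|y_i\|$ is uniform on the sphere. Moreover $r_i^2=\|f(\theta)\|^2+\|f'(\theta)\zeta\|^2$, where $\zeta$ is a uniform unit vector orthogonal to $\theta$. By the Cauchy–Schwarz inequality and homogeneity, the conditional mean of the product over $i$ is at most
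$$2\,\mathbb E\big[J(g)^2\big(1+\|f(g)\|^2+2\|f'(g)\|_F^2\big)\big].$$

It remains to show that $\mathbb E_Y(1+\Delta_1)(1+\Delta_2)\le C$. The columns of $\binom Y{I_2}$ span the kernel of $[G_1,-b_1,-b_2]$, which is a uniformly distributed plane in $\mathbb R^{n+2}$. The matrix $N$ is the lower right block of the projection onto this plane. Realize the plane as the range of an $(n+2)\times2$ Gaussian matrix $H$ with last rows $h_1,h_2$. Then $N_{ii}\ge\|h_i\|^2/\|H\|_F^2$, so
$$\Delta_i\le\frac{\|H\|_F}{\sqrt n\,\|h_i\|}.$$
The rows of $H$ are independent and $\mathbb E\|h_i\|^{-1}=\sqrt{\pi/2}$. Hence $\mathbb E\Delta_i\le C$ and $\mathbb E\Delta_1\Delta_2\le\pi(n+1)/n$. $\Box$

**Lemma 4.2.** *If $m=n$, then $\mathbb E[D\,{\rm sign}\det G_1]=\mathbb P(\|f(g)\|<|g_0|)$.*

**Proof.** Fix $G_1$ and a point $y$ with $f(y)\ne0$, and put $\hat f=f(y)/\|f(y)\|$. Write $G_2=\zeta\hat f^T+G_2^\perp$ with $\zeta=G_2\hat f$. Then
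$$F(y)=G_1y+\|f(y)\|\zeta,\qquad F'(y)=G_1+\zeta\,(\nabla\|f\|(y))^T+G_2^\perp f'(y).$$
The rows of $G_2^\perp$ are centered, mutually independent and independent of $\zeta$. By multilinearity, the last term does not affect the conditional mean of $\det F'(y)$. Also $f'=0$ almost everywhere on $\{f=0\}$. By Lemma 2.1(d), $\mathbb E[D\mid G_1]$ is therefore the expected degree of
$$y\mapsto G_1y+\|f(y)\|g=G_1\big(y-\|f(y)\|a\big),\qquad a=-G_1^{-1}g.$$
Lemma 4.1, applied to $f$ and to $\|f\|$ times a fixed unit vector, justifies the use of Fubini's theorem.

If $\|f(a)\|<1$, the homotopy $y-t\|f(y)\|a$, $0\le t\le1$, vanishes only at $y=0$. The degree is then ${\rm sign}\det G_1$. If $\|f(a)\|\ge1$, the equation $y-\|f(y)\|a=a$ has no solution, and the degree is zero whenever it is defined. Finally, $(a,1)$ spans the uniformly distributed kernel of $[G_1\ g]$, so $a$ has the law of $g/|g_0|$. $\Box$

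**Proposition 4.2.** *If $m=n$ and $\vartheta\le\pi/4$, then $p_{\rm all}\ge e^{-C(\beta+\beta^2)}$.*

**Proof.** For $\beta\le1/2$, use Proposition 4.1. Otherwise, Lemma 4.2 and (3.5) give
$$\mathbb E|D|\ge\mathbb P(\|f(g)\|\le2\beta)\,\mathbb P(|g_0|>2\beta)\ge e^{-C\beta^2}.$$
Since $1+\|f'\|_F^2\le J^2$, Lemma 4.1, (3.5) and the Cauchy–Schwarz inequality give $\mathbb ED^2\le e^{C\beta^2}$. The claim follows from
$$p_{\rm all}\ge\mathbb P(D\ne0)\ge(\mathbb E|D|)^2/\mathbb ED^2.\qquad\Box$$

When there are extra unknowns, we look for a solution in the row space of $G_1$.

**Proposition 4.3.** *If $m<n$ and $\vartheta\le\pi/4$, then $p_{\rm all}\ge1-e^{C\beta^2-l/10}$.*

**Proof.** Fix $G_1$ and put $h(z)=f(G_1^+z)$ for $z\in\mathbb R^m$. Then $F(G_1^+z)=z+G_2h(z)$. This map is homotopic to the identity, and hence onto, unless
$$\lambda z+G_2h(z)=0\quad\text{for some }z\in\mathbb S^{m-1},\ \lambda\ge1.\tag{4.3}$$

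We count such pairs $(z,\lambda)$ by Lemma 2.2, on the set where $h(z)\ne0$. Conditionally on $\lambda z+G_2h(z)=0$, the Jacobian is distributed as $\lambda^{m-1}|\det(I+\lambda^{-1}\widetilde GQ)|$. Here $\widetilde G$ is an $(m-1)\times n$ standard Gaussian matrix, and $Q$ is the restriction of $P_{h(z)^\perp}h'(z)$ to $z^\perp$. Expand this determinant in principal minors. They are mutually orthogonal, so for $\lambda\ge1$ its second moment is at most
$$\Gamma(z)^2=\sum_{\mathcal I}|\mathcal I|!\,\det(Q_{\mathcal I}^TQ_{\mathcal I}),$$
where $\mathcal I$ runs over the sets of columns of $Q$. The density in (2.1) is $(2\pi\|h\|^2)^{-m/2}e^{-\lambda^2/(2\|h\|^2)}$. Integrating over $\lambda$, $z$ and $G_1$, we obtain
$$1-p_{\rm all}\le\mathbb E\big[\Gamma(z)\,\mathbf 1\{\chi_m\|h(z)\|\ge1\}\big].\tag{4.4}$$
By invariance, we may take $z$ to be the first coordinate vector.

Let $H$ consist of the last $m-1$ rows of $G_1$, and let $r$ be the projection of the first row onto $\ker H$. Then $G_1^+z=r/\|r\|^2$. The direction $\theta=r/\|r\|$ is uniform, and $\|r\|\sim\chi_l$ is independent of $(\theta,H)$. The other columns of $G_1^+$ differ from those of $H^+$ by multiples of $\theta$. Since $f'(\theta)\theta=f(\theta)$, it follows that
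$$Q=P_{f(\theta)^\perp}f'(\theta)H^+.$$

Let $|\mathcal I|=i$. The Gram determinant of the columns $H^+_{\mathcal I}$ is $\det\big((HH^T)^{-1}\big)_{\mathcal I\mathcal I}$. Its reciprocal is a product of independent variables $\chi^2_{l+1},\dots,\chi^2_{l+i}$. Since $l\ge2$, its mean is
$$\frac1{(l-1)l\cdots(l+i-2)}\le\frac1{i!}.$$
The matrix $HH^T$ is independent of $\theta$. Given both, the columns $H^+_{\mathcal I}$ span a uniformly distributed $i$-dimensional subspace of $\theta^\perp$. Let $E_i$ be the $i$-th elementary symmetric function of the eigenvalues of $f'(\theta)^Tf'(\theta)$. On such a subspace, $f'(\theta)$ multiplies squared volume by at most $E_i/\binom{n-1}i$ on average. Hence
$$\mathbb E[\Gamma^2\mid\theta]\le\sum_i\binom{m-1}i\binom{n-1}i^{-1}E_i\le J(\theta)^2.$$

In (4.4) we may replace $\chi_m$ by the stochastically larger $\chi_n$. With (3.5), this gives
$$1-p_{\rm all}\le\mathbb E\big[J(g)\mathbf 1\{\|f(g)\|\ge\chi_l\}\big]\le\mathbb E\big[J(g)e^{\|f(g)\|^2/8}\big]\,\mathbb Ee^{-\chi_l^2/8}\le e^{C\beta^2}(5/4)^{-l/2}.\qquad\Box$$

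## 5 Upper bounds and the main theorem

The idea of this section is the following. A solution $x$ forces $G_2\psi(x)$ to be small in the directions where $G_1$ is nearly singular. Most vectors $\psi(x)$ have a large component along one fixed direction. So a solution leaves a trace in $G$ that a typical matrix does not show.

Let $\vartheta\le\pi/2$ and $w=w_\vartheta$. We may take $b$ to be the last coordinate vector. Let $\bar G=[\bar G_1\ \bar G_2]$ consist of the first $d=m-1=n-l$ rows of $G$. Call $x\in\mathbb S^{n-1}$ a *root* if $\bar Gw(x)=0$. If (3.4) is solvable, then a root exists.

Fix $\gamma=10^{-3}$ and a sufficiently small absolute constant $\delta>0$, and put
$$j=\lfloor\delta\beta^2\rfloor.$$
If $j<l$, then $\beta^2<l/\delta$, and both propositions below hold after enlarging $C$. We therefore assume that $l\le j$. Since $1\le j\le2\delta n$, both $n$ and $n/j$ are as large as we wish.

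Put $\bar s=\mathbb E\psi(g)/\|s\|$. Call $x\in\mathbb S^{n-1}$ *typical* if
$$\langle\bar s,\psi(x)\rangle\ge\tfrac14\sqrt{\nu/n}\quad\text{and}\quad\|\psi(x)\|\le2\sqrt{\nu/n}.$$
Both functions are 1-Lipschitz. By Proposition 3.1, the first has mean at least $\frac12\sqrt{\nu/n}$, and the second has mean at most $\sqrt{\nu/n}$. Hence the atypical points have normalized measure at most $Ce^{-c\nu}\le Ce^{-cj}$.

Let $\Pi$ be the projection onto the eigenvectors of the $j$ smallest eigenvalues of $\bar G_1\bar G_1^T$. For a suitable absolute constant $C_1$, the event
$$\mathcal E=\Big\{\|\Pi\bar G_1\|\le C_1j/\sqrt n,\quad\|\Pi\bar G_2\bar s\|\ge(1-\gamma)\sqrt j,\quad\|\bar G\|\le4\sqrt n\Big\}$$
has probability at least $1-Ce^{-cj}$. For the first condition, complete $\bar G_1$ to a square Gaussian matrix and apply Lemma 2.1(b) with $i=2j$. The resulting $2j$-dimensional space of left singular vectors meets $\mathbb R^d\times\{0\}$ in dimension at least $j$. For the second condition, note that $\|\Pi\bar G_2\bar s\|\sim\chi_j$.

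**Lemma 5.1.** *Let $x_0$ be typical. Put $\hat\psi=\psi(x_0)/\|\psi(x_0)\|$, $a=\langle\bar s,\hat\psi\rangle$ and $s_\alpha=\bar s-\alpha\hat\psi$. Suppose that $\mathcal E$ holds and that some root $x$ satisfies $\|x-x_0\|\le j/n$. If $|\alpha-a|\le\gamma$, then $\|s_\alpha\|\ge1/(8\sqrt n)$, and the vector $z_\alpha=\bar G_2s_\alpha/\|s_\alpha\|$ satisfies*
$$\|\Pi z_\alpha\|\ge(1+\gamma)\sqrt j.\tag{5.1}$$

**Proof.** Since $x$ is a root, $\|\Pi\bar G_2\psi(x)\|\sin\vartheta\le\|\Pi\bar G_1\|$. Also $\|\bar G_2(\psi(x)-\psi(x_0))\|\le4j/\sqrt n$ and $\|\psi(x_0)\|\ge\frac14\sqrt{\nu/n}$. Therefore, for small $\delta$,
$$\|\Pi\bar G_2\hat\psi\|\le(8C_1+32)\,j/\beta\le(8C_1+32)\sqrt{\delta j}\le\gamma\sqrt j.$$
It follows that $\|\Pi\bar G_2s_\alpha\|\ge(1-3\gamma)\sqrt j$. With $\|\bar G\|\le4\sqrt n$, this gives the first claim. Typicality gives $a\ge1/8$, so $\|s_\alpha\|\le\sqrt{63/64}+\gamma<0.994$. This proves (5.1). $\Box$

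**Proposition 5.1.** *If $m=n$, then $p\le Ce^{-c\beta^2}$.*

**Proof.** We have $p\le\mathbb P(\mathcal E^c)+\mathbb E[\mathbf 1_{\mathcal E}\cdot\#\{\text{roots}\}]$. Apply Lemma 2.2 on $\mathbb S^{n-1}$. Since $w$ is 1-Lipschitz, the integrand is at most $2/|\mathbb S^{n-1}|$. So the atypical points contribute at most $Ce^{-cj}$.

Let $x$ be typical, and apply Lemma 5.1 with $x_0=x$ and $\alpha=a$. If $s_a=0$, the integrand vanishes. Otherwise, $(0,s_a)$ is orthogonal to $w(x)$ and to $\mathbb R^n\times\{0\}$. Condition on the restriction of $\bar G$ to $(0,s_a)^\perp$. This fixes $\bar Gw(x)$ and $\Pi$, and leaves $z_a$ standard Gaussian.

Changing $z_a$ alters $\bar Gw'(x)$ by a matrix of rank at most one with a fixed row vector. Hence $X=\det(\bar Gw'(x))$ is an affine function of $z_a$. It is therefore Gaussian, and $(\mathbb EX^2)^{1/2}\le2\,\mathbb E|X|$. When $\bar Gw(x)=0$, inequality (5.1) gives
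$$\mathbb E\big[|X|\mathbf 1_{\mathcal E}\big]\le2\,\mathbb E|X|\cdot\mathbb P\big(\chi_j\ge(1+\gamma)\sqrt j\big)^{1/2}\le2e^{-cj}\,\mathbb E|X|.$$
So the typical points contribute at most $4e^{-cj}$. Finally, $j\ge\delta\beta^2/2$. $\Box$

For $m<n$ the roots are not isolated. We count the small caps that contain a root instead.

**Lemma 5.2.** *Let $\mathcal C\subset\mathbb S^{n-1}$ be a cap of angular radius $r=j/n$ and normalized measure $\mu$. Then*
$$\mathbb P\Big(\min_{x\in\mathcal C}\|\bar Gw(x)\|\le n^{-4}\Big)\le(2n/l)^{Cl}\mu.$$

**Proof.** Denote the probability by $P$. For $x\in\mathcal C$ and $y\in\mathbb S^{d-1}$, put
$$X_{x,y}=\langle y,\bar Gw(x)\rangle+g_0,\qquad Y_{x,y}=\langle h,y\rangle-\langle g,x\rangle,$$
where $h\in\mathbb R^d$ is an independent standard Gaussian vector. The covariance of $X$ minus that of $Y$ equals
$$\big(1-\langle y,y'\rangle\big)\big(1-\langle w(x),w(x')\rangle\big)+\langle w(x),w(x')\rangle-\langle x,x'\rangle.$$
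By Proposition 3.2, this is nonnegative and vanishes for $x=x'$. Put $\Theta=\max_{x\in\mathcal C}\langle g,x\rangle$ and $t=\sqrt n\,(n/l)^3\le n^4$. Lemma 2.1(c) and Markov's inequality give
$$P\cdot ct^{-1}e^{-t^2/2}\le P\cdot\mathbb P(g_0<-t-n^{-4})\le\mathbb P(\Theta-\chi_d>t)\le e^{-t^2}\,\mathbb Ee^{t\Theta}\,\mathbb Ee^{-t\chi_d}.\tag{5.2}$$

Let $c_k=\int_0^\infty y^{k-1}e^{-y^2/2}dy$ and
$$\Lambda(t)=e^{-t^2/2}\,\mathbb Ee^{t\chi_n}=c_n^{-1}\int_0^\infty y^{n-1}e^{-(y-t)^2/2}dy.$$
The function $\Lambda$ is increasing. The inequality $y^{n-1}\le t^{n-1}e^{(n-1)(y-t)/t}$ gives
$$\Lambda(t)\le\sqrt{2\pi}\,c_n^{-1}t^{n-1}e^{n^2/(2t^2)}.$$
By the duplication formula, $\mathbb Ee^{-t\chi_d}\le(d-1)!\,c_d^{-1}t^{-d}=\sqrt{2/\pi}\,c_{d+1}t^{-d}$. Moreover $c_n/c_{d+1}=\mathbb E\chi_{d+1}^{l-1}\ge d^{(l-1)/2}$ and $n^2/(2t^2)\le l$. Hence
$$\Lambda(t)\,\mathbb Ee^{-t\chi_d}\le2e^l\,(t/\sqrt d)^{l-1}.\tag{5.3}$$

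The measure of a cap divided by the $(n-1)$-th power of its radius is nonincreasing in the radius. So $\mu\ge(r/\pi)^n$, and the concentric cap of radius $r(1+l/n)$ has measure at most $e^l\mu$. If $g/\|g\|$ lies outside this larger cap, then $\Theta\le\|g\|\cos(rl/n)$. Therefore
$$\mathbb Ee^{t\Theta}\le e^{t^2/2}\Lambda(t)\Big(e^l\mu+e^{-t^2\sin^2(rl/n)/2}\Big)\le2e^l\mu\,e^{t^2/2}\Lambda(t).\tag{5.4}$$
The last step uses $r\ge l/n$ and $t^2\sin^2(rl/n)/2\ge n(n/l)^2/8\ge n\log(\pi n/l)$.

Combining (5.2)–(5.4), we get $P\le Ct\,e^{2l}(t/\sqrt d)^{l-1}\mu$. The claim follows because $d\ge n/2$ and $n\le(2n/l)^l$. $\Box$

**Proposition 5.2.** *For all $m\le n$, one has $p\le(2n/l)^{Cl}e^{-c\beta^2}$.*

**Proof.** Let $\mathcal C(x_0)$ be the cap of radius $j/n$ about $x_0$. A root lies in $\mathcal C(x_0)$ for a set of centers of measure $\mu$. So, for uniformly distributed $x_0$,
$$p\le\mathbb P(\mathcal E^c)+\mu^{-1}\,\mathbb E_{x_0}\,\mathbb P\big(\mathcal E\text{ holds and }\mathcal C(x_0)\text{ contains a root}\big).$$
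By Lemma 5.2, the atypical centers contribute at most $(2n/l)^{Cl}e^{-cj}$.

Let $x_0$ be typical, and use the notation of Lemma 5.1. Consider the values $\alpha\in a+n^{-6}\mathbb Z$ with $|\alpha-a|\le\gamma$ and $s_\alpha\ne0$. There are at most $n^6$ of them. For each, put $\zeta_\alpha=(0,s_\alpha/\|s_\alpha\|)$ and write $\bar G=G^\alpha+z_\alpha\zeta_\alpha^T$. The matrix $G^\alpha$ is independent of $z_\alpha$ and determines $\Pi$. Let $\mathcal H_\alpha$ be the event that some $x\in\mathcal C(x_0)$ satisfies
$$|\langle\zeta_\alpha,w(x)\rangle|\le8n^{-11/2}\quad\text{and}\quad\|G^\alpha w(x)\|\le32n^{-5}.\tag{5.5}$$
This event depends only on $G^\alpha$. If also $\|z_\alpha\|\le2\sqrt n$, which has probability at least $1/2$, then $\|\bar Gw(x)\|\le48n^{-5}\le n^{-4}$. By Lemma 5.2 and independence,
$$\mathbb P\big(\mathcal H_\alpha\text{ and (5.1) hold}\big)\le2(2n/l)^{Cl}\mu\,e^{-cj}.\tag{5.6}$$

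Now suppose that $\mathcal E$ holds and that $x\in\mathcal C(x_0)$ is a root. Then $\|\psi(x)-\psi(x_0)\|\le j/n\le8\delta\|\psi(x_0)\|$. So the number $\alpha_0=\langle\bar s,\psi(x)\rangle/\langle\hat\psi,\psi(x)\rangle$ satisfies $|\alpha_0-a|\le16\delta\le\gamma$. Round $\alpha_0$ towards $a$ to a grid value $\alpha$. Then $|\langle s_\alpha,\psi(x)\rangle|\le n^{-6}$. Lemma 5.1 gives (5.1) and the first inequality of (5.5). The second follows from $\bar Gw(x)=0$ and $\|z_\alpha\|\le4\sqrt n$.

Thus one of the events in (5.6) occurs, and the typical centers contribute at most $2n^6(2n/l)^{Cl}e^{-cj}$. The factor $n^6$ is absorbed because $n\le(2n/l)^l$. $\Box$

We now return to equation (1.1).

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for every closed convex cone $K\subset\mathbb R^n$ and every $\epsilon\in(0,1]$.*

(i) *If $m=n$, then*
$$e^{-C(\epsilon\sigma+\epsilon^2\sigma^2)}\le p_{\rm all}\le p\le Ce^{-c\epsilon^2\sigma^2}.$$

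(ii) *If $m<n$ and $l=n-m+1$, then*
$$1-e^{C\epsilon^2\sigma^2-l/10}\le p_{\rm all}\le p\le(2n/l)^{Cl}e^{-c\epsilon^2\sigma^2}.$$

**Proof.** Here $\vartheta=\arctan\epsilon\le\pi/4$. Proposition 3.1 gives $\sigma^2/2\le\nu\le3\sigma^2$, so $\epsilon\sigma/2\le\beta\le2\epsilon\sigma$. Part (i) follows from Propositions 4.2 and 5.1. Part (ii) follows from Propositions 4.3 and 5.2. $\Box$

By part (i), a sequence of square equations has $p\to0$ if and only if $\epsilon\sigma\to\infty$. By part (ii), for large $\epsilon\sigma$ the least $l$ with $p\ge1/2$ satisfies
$$\frac{c\,\epsilon^2\sigma^2}{\log\big(2n/(\epsilon^2\sigma^2)\big)}\le l\le C\epsilon^2\sigma^2.\tag{5.7}$$
For convex problems, $\sigma$ is the width of the phase transition. For GLPE, its square gives the distance of the transition from $m=n$, up to this logarithm.

## 6 Applications

### 6.1 Generalized Absolute Value Equations

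**Proposition 6.1.** *For $0<\epsilon\le1$, the probability $p$ that (1.3) is solvable satisfies the bounds of Theorem 5.1 with $\sigma^2=n/4$.*

**Proof.** For $K=\mathbb R^n_+$, the variable $V_K$ is binomial, so $\sigma^2=n/4$. The left side of (1.3) equals $(A+\epsilon B)u+(A-\epsilon B)v$. Thus (1.3) is equivalent to (3.4) with $\vartheta=2\arctan\epsilon\le\pi/2$. The upper bounds of Section 5 apply, and so do the lower bounds of Section 4 if $\vartheta\le\pi/4$. Otherwise $\epsilon>0.4$. Then $p\ge2^{-n}$ gives the lower bound in (i), and the lower bound in (ii) is negative for large $C$. $\Box$

For square equations, $p\to1$ if $\epsilon\sqrt n\to0$, and $p\to0$ if $\epsilon\sqrt n\to\infty$. Solvability therefore persists a factor $\sqrt n$ beyond the condition $\sigma_{\min}(A)>\epsilon\|B\|$. For rectangular equations, $O(\epsilon^2n+1)$ extra unknowns suffice, where that condition needs order $\epsilon n$.

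### 6.2 Three Standard Cones

**Proposition 6.2.** *For the second-order cone, $\sigma^2\asymp n$. For the 1-norm cone, $\sigma^2\asymp\log n$.*

**Proof.** Let $K=\{(t,y):\|y\|_r\le t\}$ with $r\in\{1,2\}$, let $r^*$ be the conjugate exponent, and write $g=(g_1,\bar g)$. Since $(-\|\bar g\|_{r^*},\bar g)\in K^\circ$, we have $\|P_K(g)\|\le|g_1|+\|\bar g\|_{r^*}$.

Every $(t,y)\in K$ has norm at most $\sqrt2\,t$. Testing $g$ against the vectors $(1,y)\in K$ gives $\|P_K(g)\|\ge(g_1+\|\bar g\|_{r^*})/\sqrt2$. So the first coordinate of $P_K(g)$ is at least $(g_1+\|\bar g\|_{r^*})/2$. Hence
$$\tfrac12\,\mathbb E\|\bar g\|_{r^*}\le\|s\|\le1+\mathbb E\|\bar g\|_{r^*},$$
and Proposition 3.1 completes the proof. $\Box$

For $\epsilon=1$ and large $n$, Theorem 5.1 gives the following table.

| Cone | $\sigma^2$ | $p$ for $m=n$ | Extra unknowns needed |
|---|---|---|---|
| Nonnegative orthant | $n/4$ | $e^{-\Theta(n)}$ | $\Theta(n)$ |
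| Second-order cone | $\Theta(n)$ | $e^{-\Theta(n)}$ | $\Theta(n)$ |
| 1-norm cone | $\Theta(\log n)$ | $n^{-\Theta(1)}$ | $O(\log n)$ |

### 6.3 The Minimax Reformulation

Assuming solvability, [6] replaces (1.3) with $\epsilon=1$ by
$$\min_{x\ge0}\ \max_{y,\ z\ge0}\ (b-(A+B)x)^Ty\quad\text{subject to}\quad(B-A)^Ty+z=x.\tag{6.1}$$
The next result shows that the existence of a stationary point is no evidence for that assumption.

**Proposition 6.3.** *Let $(1-c)n\le m\le n$, with $c$ a small absolute constant. Then (6.1) has a stationary point with probability $4^{-n}\sum_{i\ge m}\binom{2n}i>1/2$, whereas the equation is solvable with probability at most $Ce^{-cn}$.*

**Proof.** With multiplier $\lambda$, the stationarity conditions of (6.1) are
$$(A+B)x+(B-A)\lambda=b,\qquad0\le x\perp\lambda-(A+B)^Ty\ge0,\qquad0\le\lambda\perp x-(B-A)^Ty\ge0.$$
These are the KKT conditions for minimizing $\langle x,\lambda\rangle$ over the nonnegative solutions of the first equation. By the Frank–Wolfe theorem, they can be satisfied exactly when such a solution exists. The $2n$ columns of $[A+B,\ B-A]$ are independent and rotation invariant, so Wendel's theorem [17] gives the stated probability. The last claim follows from Proposition 6.1. $\Box$

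## 7 Some Concluding Remarks

We have shown that the variance of the conic intrinsic volumes governs the solvability of Gaussian projection equations. For square equations with large $\epsilon\sigma$, it determines $\log(1/p)$ up to absolute factors. For rectangular equations, the two sides of (5.7) match when $\epsilon^2\sigma^2$ is proportional to $n$. In general they differ by a logarithm, which we have not been able to remove.

The constants in the exponents are also undetermined, even for the orthant. Finally, our existence proofs are topological and give no efficient algorithm. It remains open whether a minimax method can find a solution in polynomial time once $n-m\ge C\epsilon^2\sigma^2$.
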